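\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large
{\bf High-dimensional inference on cross-covariances\\ for all splits of the variables simultaneously}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider estimating the squared Frobenius norm of the cross-covariance matrix between a subset of $p$ variables and its complement, for all subsets at once, from $n$ samples.
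Let $\rho_*$ be the smallest RV-coefficient among these splits.
We assume that the data are affine images of vectors with independent sub-Gaussian components, and we average the extended cross-data-matrix (ECDM) estimator over the orderings of the sample.
We show that if $n\rho_*\ge(\log p)^5$, its largest relative error over all $2^{p-1}-1$ splits has expectation at most $C(\log p)^2/(n\rho_*)^{1/2}$.
No other condition on the covariance matrix is needed, and $p$ may be far larger than $n$.
For Gaussian data, this estimator requires $n\rho_*\to\infty$ for the weakest split alone, and its rate is minimax up to a factor $(\log p)^{3/2}$ over the classes $\{\rho_*\ge\rho\}$ with $(\log p)^5/n\le\rho\le1/64$.
As applications, we give a test of the existence of an uncorrelated split, an estimator of $\rho_*$, and error bounds that remain valid for splits chosen from the data.
\\ \\
{\small\noindent\textbf{Keywords:} Cross-data-matrix methodology; Cut sparsifier; Large $p$, small $n$; Pathway analysis; RV-coefficient; Simultaneous inference}
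\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$, $n\ge4$, be independent copies of a $p$-variate random vector, $p\ge3$, with unknown mean $\mu$ and unknown covariance matrix $\Sigma=(\sigma_{ij})$.
We assume $\sigma_{ii}>0$ for all $i$, and we allow $\Sigma$ to be singular.
A nonempty proper subset $A$ of $\{1,\dots,p\}$ defines a {\it split} $(A,A^c)$ of the variables.
Let $\Sigma_A$ be the covariance matrix of the variables in $A$, and put
$$
\Delta(A)=\sum_{i\in A}\sum_{j\notin A}\sigma_{ij}^2,\qquad
s_A=\{\tr(\Sigma_A^2)\}^{1/2},\qquad
\rho(A)=\frac{\Delta(A)}{s_As_{A^c}}.
$$
The two sides are uncorrelated exactly when $\Delta(A)=0$.
The ratio $\rho(A)\in[0,1]$ is their RV-coefficient \cite{RE}.

Inference for one split fixed in advance has been studied extensively.
Srivastava and Reid \cite{SR} treated Gaussian data, and Li and Chen \cite{LC} used $U$-statistics for off-diagonal blocks of covariance matrices.
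Yata and Aoshima \cite{YA15} applied the {\it extended cross-data-matrix (ECDM) methodology} of \cite{YA13}.
Under fourth-moment conditions, they proved that their estimator of $\Delta(A)$ is ratio-consistent when
\begin{equation}
n\rho(A)\to\infty, \label{1.1}
\end{equation}
which is their assumption (A-iv).
See Ramdas et al.\ \cite{RISW} and Han and Shen \cite{HS} for related lower bounds.

In pathway analysis, however, the split is often the thing one is looking for.
One compares many candidate gene sets and selects some of them after seeing the data.
Devijver and Gallopin \cite{DG}, Bauer \cite{Ba} and Marrelec and Giron \cite{MG} gave methods for finding uncorrelated blocks.
Neykov et al.\ \cite{NLL} tested the connectivity of a graphical model whose edges are individually detectable.
Saha et al.\ \cite{SWB} gave a test that accounts for the selection of a block by thresholding correlations.
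To cover every selection rule, one has to control all the splits together.

In this paper, we show that this costs only a power of $\log p$.
Let
$$
\rho_*=\min_A\rho(A),
$$
and let $\hT(A)$ be the ECDM estimator averaged over the orderings of the sample.
Maxima and minima over $A$ range over all splits.
For a linear model with independent sub-Gaussian components and for every $\Sigma$, we prove that
\begin{equation}
\E\max_A\Big|\frac{\hT(A)}{\Delta(A)}-1\Big|\le C\,\frac{(\log p)^2}{(n\rho_*)^{1/2}}
\qquad\mbox{whenever }\ n\rho_*\ge(\log p)^5. \label{1.2}
\end{equation}
So if each split satisfies \eqref{1.1} with a polylogarithmic margin, all the splits are estimated consistently at once.

The standard error of $\hT(A)/\Delta(A)$ is at least of order $1/\{n\rho(A)\}$ for Gaussian data.
Even with normal tails, a plain Bonferroni correction for $2^{p-1}-1$ splits would therefore ask for $n\rho_*$ of order $p^{1/2}$.
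Nor can \eqref{1.2} rest on accurate estimation of the $\sigma_{ij}$, since it covers cases in which every correlation is much smaller than $n^{-1/2}$.

We regard $\Delta$ as the cut function of the graph with edge weights $\sigma_{ij}^2$.
In this language, \eqref{1.2} resembles the cut sparsification theorems of Karger \cite{Ka} and Bencz\'ur and Karger \cite{BK}.
In those theorems the edges are perturbed independently, and absent edges stay absent.
Here every pair of variables carries noise, and the noise can be strongly dependent.
We use R\"acke's tree decompositions \cite{Ra} to find polynomially many basic sets, such that the indicator of any split $A$ is a signed sum of basic sets with total cut value $O\{\Delta(A)\log p\}$.
The estimator is quadratic in this indicator, so its error contains a term for each {\it pair} of basic sets.
The main step bounds it, up to logarithms, by a sum over {\it single} basic sets, whatever the spectrum of $\Sigma$.
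For this we combine a Gaussian comparison of Chevet's type with Maurey's sampling method \cite{Pi}, which Rudelson and Vershynin \cite{RV} used for restricted isometries.
The number of Maurey samples is chosen separately for each band of eigenvalues.

Section 2 lists the assumptions.
In Section 3, we define the estimator, state \eqref{1.2} and an extension that allows $\rho_*=0$, and give lower bounds.
In Section 4, we test whether an uncorrelated split exists.
Section 5 contains further applications and Section 6 contains examples.
All proofs are in the Appendix.

\section{Assumptions}

We work with the model
\begin{equation}
x_a=\Gamma w_a+\mu,\quad a=1,\dots,n, \label{2.1}
\end{equation}
where $\Gamma$ is a $p\times q$ matrix with $\Gamma\Gamma^T=\Sigma$, the dimension $q$ is arbitrary, and the vectors $w_a=(w_{a1},\dots,w_{aq})^T$ are independent and identically distributed.
Our distributional assumption is the following.
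\begin{description}
\item[(A-i)] The components of $w_a$ are independent, have mean $0$ and variance $1$, and satisfy $\E\exp(w_{ar}^2/\kappa^2)\le2$ for a fixed constant $\kappa$.
\end{description}
Every Gaussian distribution satisfies (A-i) with $\kappa=2$.
Note that (A-i) is stronger than the moment conditions used in \cite{YA15} for a single split.
Where stated, we also assume
\begin{description}
\item[(A-ii)] $n\rho_*\ge(\log p)^5$.
\end{description}
We impose no further condition on the sparsity or the eigenvalues of $\Sigma$.
In particular, strongly spiked eigenvalues are allowed.

The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change between occurrences.
We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

\section{ECDM methodology for all splits}

\subsection{Unbiased estimator}

Let $x_{ai}$ be the $i$-th component of $x_a$.
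We estimate $\sigma_{ij}^2$ without bias by
$$
\widehat t_{ij}=\frac{(n-4)!}{4\,n!}\sum_{a,b,c,d\ \mathrm{distinct}}
(x_{ai}-x_{bi})(x_{aj}-x_{bj})(x_{ci}-x_{di})(x_{cj}-x_{dj}).
$$
Unbiased estimators of $\Delta(A)$ and $\tr(\Sigma_A^2)$ are then
$$
\hT(A)=\sum_{i\in A}\sum_{j\notin A}\widehat t_{ij}
\quad\mbox{and}\quad
W(A)=\sum_{i\in A}\sum_{j\in A}\widehat t_{ij}.
$$
By expanding $\widehat t_{ij}$ in power sums, one computes the matrix $(\widehat t_{ij})$ in $O(np^2)$ operations.
This one matrix serves every split, and there is no tuning parameter.

\begin{rem}
The average of the ECDM estimator of \cite{YA15} over the $n!$ orderings of the sample is symmetric and is unbiased for every finitely supported distribution.
It therefore equals $\hT(A)$, by the uniqueness theorem of Halmos \cite{Ha}.
Our upper bounds also hold for the cross-data-matrix statistic \eqref{A.1}, which uses two halves of the sample as in \cite{YA10}.
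We do not prove them for the ECDM estimator with a single ordering.
\end{rem}

\subsection{Simultaneous consistency of $\hT$}

The following is our main result.

\begin{thm}\label{t1}
Assume (A-i) and (A-ii). Then
$$
\E\max_A\Big|\frac{\hT(A)}{\Delta(A)}-1\Big|\le C\,\frac{(\log p)^2}{(n\rho_*)^{1/2}}.
$$
In particular, the maximum tends to zero in probability as $p\to\infty$.
\end{thm}

If some splits are very weak or uncorrelated, one cannot expect a small relative error on them.
The next theorem covers this case by adding an auxiliary graph.
The graph enters only the error bound, so it may depend on the unknown $\Sigma$.

\begin{thm}\label{t2}
Assume (A-i).
Let $u_{ij}=u_{ji}\ge0$ be nonrandom numbers with $\sum_{i\ne j}u_{ij}\le\tr(\Sigma^2)$, and put
$$
\Delta^+(A)=\Delta(A)+\sum_{i\in A}\sum_{j\notin A}u_{ij}.
$$
Let $\rho\in(0,1]$ satisfy $n\rho\ge(\log p)^5$ and $\Delta^+(A)\ge\rho\,s_As_{A^c}$ for every split $A$.
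Then
$$
\E\max_A\frac{|\hT(A)-\Delta(A)|}{\Delta^+(A)}\le C\,\frac{(\log p)^2}{(n\rho)^{1/2}}.
$$
\end{thm}

\subsection{Estimation of $\tr(\Sigma_A^2)$}

The denominators of the RV-coefficients can be estimated with the same accuracy.

\begin{thm}\label{t3}
Assume (A-i) and (A-ii). Then
$$
\E\max_A\Big|\frac{W(A)}{\tr(\Sigma_A^2)}-1\Big|\le C\,\frac{(\log p)^2}{(n\rho_*)^{1/2}}.
$$
\end{thm}

Let $\hr(A)=\hT(A)/\{W(A)W(A^c)\}^{1/2}$ if the three statistics are positive, and let $\hr(A)=0$ otherwise.

\begin{cor}\label{c1}
Assume (A-i) and (A-ii). For $0<t\le1$,
$$
P\Big(\max_A\Big|\frac{\hr(A)}{\rho(A)}-1\Big|>t\Big)\le C\,\frac{(\log p)^2}{t\,(n\rho_*)^{1/2}}.
$$
\end{cor}

\subsection{Lower bounds}

We first show that $n\rho_*$ is the relevant quantity for each individual $\Sigma$.

\begin{pro}\label{p1}
Let the data be Gaussian with any $\Sigma$ such that $\rho_*>0$. Then
$$
P\Big(\max_A\Big|\frac{\hT(A)}{\Delta(A)}-1\Big|\ge\frac{c}{n\rho_*}\Big)\ge c.
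$$
\end{pro}

Thus, along any sequence of Gaussian models with $p\to\infty$, simultaneous ratio-consistency of $\hT$ requires $n\rho_*\to\infty$ and is implied by $n\rho_*\ge(\log p)^5$.
A logarithmic loss cannot be avoided by any method.

\begin{thm}\label{t4}
Let $p\ge4$ and $0<\rho\le1/64$.
For Gaussian data and any estimators $\widetilde\Delta(A)$,
$$
\sup_{\Sigma:\ \rho_*\ge\rho}\ \E\max_A\Big|\frac{\widetilde\Delta(A)}{\Delta(A)}-1\Big|
\ge c\min\Big\{1,\Big(\frac{\log p}{n\rho}\Big)^{1/2}\Big\}.
$$
\end{thm}

\begin{rem}
When $n\rho\ge(\log p)^5$, the bounds in Theorems \ref{t1} and \ref{t4} differ by a factor of order $(\log p)^{3/2}$.
We do not determine the exact power of the logarithm.
\end{rem}

\section{Test of the existence of an uncorrelated split}

We consider testing
\begin{equation}
H_0:\ \Delta(A)=0\mbox{ for some split }A
\quad\mbox{vs.}\quad
H_1:\ \Delta(A)>0\mbox{ for all splits }A. \label{4.1}
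\end{equation}
For a nonsingular Gaussian distribution, $H_0$ says that the graphical model is disconnected.
We need only the following fact about one split.

\begin{lem}\label{l1}
Assume (A-i), and let $A$ be a nonrandom split. As $n\to\infty$,
$$
\hr(A)\le\rho(A)+O_P\big[\{\rho(A)/n\}^{1/2}+1/n\big]
$$
uniformly in $p$, $\Sigma$ and $A$.
In particular, for $\alpha\in(0,1)$ there is $K_\alpha$, depending only on $\alpha$ and $\kappa$, such that
$P\{\hr(A)>2\rho(A)+K_\alpha/n\}\le\alpha$ for $n\ge K_\alpha$.
\end{lem}

Let $\hr_*=\min_A\hr(A)$. We use the intersection--union rule
\begin{equation}
\mbox{reject }H_0\iff n\hr_*>K_\alpha. \label{4.2}
\end{equation}

\begin{thm}\label{t5}
Assume (A-i). For $n\ge K_\alpha$, the test \eqref{4.2} has size at most $\alpha$ for \eqref{4.1}.
Its power tends to one as $p\to\infty$, uniformly over the alternatives that satisfy (A-ii).
\end{thm}

\begin{rem}
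Computing $\hr_*$ involves a minimization over all splits, for which we do not give an efficient algorithm.
We also do not give numerical values of the constants.
These two limitations concern this section and Sections 5.1 and 5.2.
They do not affect the computation of $\hT(A)$ or $\hr(A)$.
\end{rem}

\section{Applications}

\subsection{Simultaneous error bounds that are checked from the data}

Assumption (A-ii) involves the unknown $\rho_*$. It can be replaced by a condition on $\hr_*$.

\begin{pro}\label{p2}
Assume (A-i), and let $\alpha\in(0,1)$.
There is $K$, depending only on $\alpha$ and $\kappa$, such that for $n\ge K$ and every $\Sigma$ the following holds with probability at least $1-\alpha$.
If $n\hr_*\ge K(\log p)^5$, then
$$
|\hT(A)-\Delta(A)|\le\frac{K(\log p)^2}{(n\hr_*)^{1/2}}\,\Delta(A)\quad\mbox{for all splits }A.
$$
\end{pro}

Solving this inequality for $\Delta(A)$ gives confidence intervals that are valid however $A$ was selected.
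When the check on $\hr_*$ fails, one reports $[0,\infty)$.

\subsection{Estimation of the smallest RV-coefficient}

The number $\rho_*$ measures how tightly the whole system of variables is connected.
It can be estimated without (A-ii).

\begin{pro}\label{p3}
Assume (A-i). As $n\to\infty$, uniformly in $p$ and $\Sigma$,
$$
\hr_*=\rho_*+O_P\Big\{(\log p)^2\Big(\frac{\rho_*}{n}\Big)^{1/2}+\frac{(\log p)^5}{n}\Big\}.
$$
\end{pro}

\subsection{Selection of block-diagonal covariance structures}

Let $\eta$ denote the maximum in Theorem \ref{t1}, and let $\mathcal P$ be a partition of the variables into two or more blocks.
The squared Frobenius distance from $\Sigma$ to the matrices that are block-diagonal along $\mathcal P$ equals $\sum_{A\in\mathcal P}\Delta(A)$.
The statistic $\sum_{A\in\mathcal P}\hT(A)$ estimates it with relative error at most $\eta$, for all $\mathcal P$ at once.
Suppose that one minimizes this statistic over any family of such partitions.
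If $\eta<1$, the squared distance of the selected partition is within a factor $(1+\eta)/(1-\eta)$ of the best in the family.
The same holds for criteria that weight the blocks, such as $\sum_{A\in\mathcal P}\Delta(A)/|A|$.
Under (A-i) and (A-ii), this factor tends to one in probability as $p\to\infty$.

\section{Examples}

We assume (A-i) throughout this section.

\medskip\noindent
(a) {\it A strong spike.}
Let $\sigma_{ii}=1$ and $|\sigma_{ij}|\ge t>0$ for all $i,j$.
Since $s_A\le|A|$, we have $\rho_*\ge t^2$.
Theorem \ref{t1} applies for $p$ up to $\exp\{(nt^2)^{1/5}\}$.

\medskip\noindent
(b) {\it Dense weak correlations.}
Let $\Sigma=I+H/(2p^{1/2})$, where $H$ is a symmetric Hadamard matrix.
The eigenvalues are $1/2$ and $3/2$, so $s_A\le(3/2)|A|^{1/2}$.
Also, $\Delta(A)=|A||A^c|/(4p)$.
Hence $\rho_*\ge(p-1)^{1/2}/(9p)$, and $n$ of order $p^{1/2}(\log p)^5$ suffices.
At this sample size every correlation is of smaller order than $n^{-1/2}$.

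\medskip\noindent
(c) {\it A lattice.}
Place the variables on a square grid, and let $\Sigma$ be $I$ plus one eighth of the adjacency matrix.
Let $\operatorname{per}(A)$ count the grid edges between $A$ and $A^c$.
Then $\Delta(A)=\operatorname{per}(A)/64$, and $\operatorname{per}(A)\ge\min(|A|,|A^c|)^{1/2}$ by \cite{BL}.
Since $\|\Sigma\|\le3/2$, we get $\rho_*\ge1/(144p^{1/2})$.
Again $n$ of order $p^{1/2}(\log p)^5$ suffices.
Here weak splits occur at every scale: each square region with at most $p/2$ points has an RV-coefficient of order $p^{-1/2}$.

\medskip\noindent
(d) {\it Regions of an image.}
On the same grid, let $\Sigma$ be any correlation matrix with $\|\Sigma\|\le\lambda$, possibly with $\rho_*=0$.
Suppose that $t=\lambda^2p^{1/2}(\log p)^5/n\le1/4$.
Apply Theorem \ref{t2} with $u_{ij}=t$ on the grid edges, $u_{ij}=0$ elsewhere, and $\rho=t/(\lambda^2p^{1/2})$.
As $p\to\infty$,
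$$
|\hT(A)-\Delta(A)|\le o_P(1)\{\Delta(A)+t\operatorname{per}(A)\}
$$
uniformly over regions $A$ of every shape.

\appendix
\section{Proofs}

Put $L=\log p$ and $m=\lfloor n/4\rfloor\ge n/7$.
Except in the proof of Theorem \ref{t4}, we rescale so that $\tr(\Sigma^2)=1$.
Let $\gamma_i^T$ be the $i$-th row of $\Gamma$, and put
$$
B_A=\sum_{i\in A}\gamma_i\gamma_i^T,\qquad B=\Gamma^T\Gamma,\qquad \pi(A)=\tr(B_AB)=\sum_{i\in A}\sum_{j=1}^p\sigma_{ij}^2.
$$
Then $\Delta(A)=\tr(B_AB_{A^c})$, $s_A=\|B_A\|_F$, $0\preceq B_A\preceq B$, $\|B\|_F=1$ and $\|\Gamma\|\le1$.
The set function $\pi$ is a probability measure, and $\pi(A)\le s_A$.

Let $\xi_a=(w_{2a-1}-w_{2a})/2^{1/2}$ for $a\le2m$.
These vectors satisfy (A-i) with $2^{1/2}\kappa$ in place of $\kappa$.
Let $\Xi_1$ and $\Xi_2$ be the $m\times q$ matrices whose rows are the first and the last $m$ of them.
Put $V_r=\Xi_r^T\Xi_r/m-I$ and
\begin{equation}
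\widetilde T(A,A')=\tr\{B_A(I+V_1)B_{A'}(I+V_2)\}. \label{A.1}
\end{equation}
The averages of $\widetilde T(A,A^c)$ and $\widetilde T(A,A)$ over the orderings of the sample are $\hT(A)$ and $W(A)$.
By Jensen's inequality, it suffices to prove the moment upper bounds for $\widetilde T$.
Note that
\begin{equation}
\widetilde T(A,A')-\tr(B_AB_{A'})=\tr(B_AV_1B_{A'})+\tr(B_AV_2B_{A'})+\tr(B_AV_1B_{A'}V_2). \label{A.2}
\end{equation}

Besides standard facts on Gaussian processes \cite{LT}, we use the following published results.
\begin{description}
\item[(F1)] (Gaussian concentration and the Chevet--Gordon inequality \cite{LT}.)
Let $Z$ have independent $N(0,1)$ entries, and let $M,N$ be fixed.
Each of the following holds with probability at least $1-e^{-t}$:
\begin{align*}
\|MZN\|_F&\le\|M\|_F\|N\|_F+(2t)^{1/2}\|M\|\|N\|,\\
\|MZN\|&\le\|M\|_F\|N\|+\|M\|\|N\|_F+(2t)^{1/2}\|M\|\|N\|.
\end{align*}
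\item[(F2)] (Hypercontractivity and the Paley--Zygmund inequality \cite[Chapter 3]{PG}.)
If $X$ is a seminorm of a vector-valued polynomial of degree at most four in Gaussian variables, then $P\{X\ge(\E X^2)^{1/2}/2\}\ge c_0$, an absolute positive constant.
\item[(F3)] (Matrix Bernstein inequality \cite[Corollary 6.2.1]{Tr}.)
Let $X$ be a random matrix whose row and column spaces lie in fixed spaces of dimension at most $p$.
Suppose that $\|X\|\le b$ and $\max(\|\E XX^T\|,\|\E X^TX\|)\le v$.
The mean $\overline X$ of $k$ independent copies satisfies $\E\|\overline X-\E X\|\le C\{(vL/k)^{1/2}+bL/k\}$.
\item[(F4)] (Fakcharoenphol, Rao and Talwar \cite{FRT}.)
Let $d$ be a metric on at most $p$ points whose nonzero values lie in $[1,2^g]$, with $g$ an integer.
There is a random sequence of successively finer partitions $\mathcal P_0,\dots,\mathcal P_{g+1}$, with $\mathcal P_0$ trivial, such that the parts of $\mathcal P_l$ have diameter at most $2^{g-l}$ and, for all $y,y'$,
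$$
\E\sum_{l}2^{g-l}\one\{\mathcal P_l\mbox{ separates }y,y'\}\le CL\,d(y,y').
$$
\item[(F5)] (Krahmer, Mendelson and Rauhut \cite[Theorem 3.1]{KMR}, applied to the matrices $m^{-1/2}I_m\otimes N$.)
Let $\mathcal N$ be a set of matrices with $q$ columns.
Put $d_F=\sup_{\mathcal N}\|N\|_F$ and $\chi=\gamma_2(\mathcal N,\|\cdot\|)+\sup_{\mathcal N}\|N\|$, where $\gamma_2(\cdot,\cdot)$ is Talagrand's functional. For $r=1,2$,
$$
\E\sup_{N\in\mathcal N}\big|\,\|N\Xi_r^T\|_F^2/m-\|N\|_F^2\,\big|\le C(\chi d_F/m^{1/2}+\chi^2/m).
$$
\end{description}

We say that a bound holds {\it with high probability} if, for each fixed $a$, it holds with probability at least $1-p^{-a}$ once its constant is large enough.
This property is preserved when we take $p^C$ bounds together.
Let $Z_1,\dots,Z_4$ be independent $m\times q$ matrices with independent $N(0,1)$ entries, and put
$$
G=Z_1^TZ_2/m,\qquad G'=Z_3^TZ_4/m.
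$$

We give five lemmas for the proof of Theorem \ref{t2}, whose hypotheses are in force until that proof is complete.
They imply $\Delta^+(A)\le1$ and $m\ge m\rho\ge L^5/7$.
If $\pi(S)\le1/2$, then $s_{S^c}\ge\pi(S^c)\ge1/2$, so that
\begin{equation}
s_S\le2\Delta^+(S)/\rho. \label{A.3}
\end{equation}
This applies to all singletons but at most one.
Since $\sigma_{ii}\le1$ and $\sum_i\Delta^+(\{i\})\le2$, we obtain
\begin{equation}
\|\Gamma\|_F^2=\tr(\Sigma)\le5/\rho\le Cm. \label{A.4}
\end{equation}

\begin{lem}\label{a1}
For every seminorm $\|\cdot\|_\circ$ on $q\times q$ matrices, $\E\|V_1\|_\circ\le C\,\E\|G\|_\circ$.
\end{lem}

\begin{proof}
Write $X^{\rm d}$ and $X^{\rm o}$ for the diagonal and off-diagonal parts of a matrix $X$.
Decoupling \cite[Theorem 8.11]{FR} gives $\E\|V_1^{\rm o}\|_\circ\le4\E\|(\Xi_1^T\Xi_2/m)^{\rm o}\|_\circ$.
The last matrix is linear in the entries of $\Xi_1$ and in those of $\Xi_2$.
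Symmetrization and the tail comparison principle \cite[Lemma 4.6]{LT}, applied to each in turn, bound its expected seminorm by $C\E\|G^{\rm o}\|_\circ$.

The matrix $V_1^{\rm d}$ is linear in the independent centered variables $\xi_{ar}^2-1$, whose tails are at most $Ce^{-ct}$.
A product of two independent $N(0,1)$ variables has tails at least $ce^{-Ct}$.
So the same comparison gives $\E\|V_1^{\rm d}\|_\circ\le C\E\|G^{\rm d}\|_\circ$.

Finally, $G^{\rm d}$ is the average of $DGD$ over the diagonal sign matrices $D$, and each $DGD$ has the law of $G$.
Hence $\E\|G^{\rm d}\|_\circ\le\E\|G\|_\circ$ and $\E\|G^{\rm o}\|_\circ\le2\E\|G\|_\circ$.
\end{proof}

By a {\it tree} we mean a rooted tree in which each variable is attached to one node.
For a non-root node $v$, let $S_v$ be the set of variables attached to $v$ or to its descendants, and put $b_v=s_{S_v}\le1$.
A {\it labelling for $A$} is a map $\phi$ from the nodes to $\{0,1\}$ that takes the value $\one_A(i)$ at the node of each variable $i$.
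Let $\partial\phi$ be the set of non-root nodes whose label differs from that of their parent.
The next lemma is R\"acke's duality argument \cite{Ra}, arranged to give logarithmic height for arbitrary weights.

\begin{lem}\label{a2}
There is a nonrandom family of at most $p^4$ trees with the following properties.
Each tree has height at most $h=CL$ and at most $CpL$ nodes, and it satisfies $0<b_v\le2\Delta^+(S_v)/\rho$ for all non-root $v$.
For every split $A$, one of the trees has a labelling $\phi$ for $A$ with
\begin{equation}
\sum_{v\in\partial\phi}\Delta^+(S_v)\le CL\,\Delta^+(A). \label{A.5}
\end{equation}
\end{lem}

\begin{proof}
Give the pair $\{i,j\}$ the weight $\sigma_{ij}^2+u_{ij}$.
Fix $\theta>0$ and consider the splits whose heaviest crossing pair has weight $\theta$.
At most $p^2$ values of $\theta$ occur.
Merge the variables into groups, namely the connected components formed by the pairs of weight greater than $\theta$.
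Each split under consideration is a union of groups.
For a pair $e$ of distinct groups, let $\nu_e$ be the total weight between them, and put $\bar\nu_e=\nu_e+\theta/p^2$.
Note that $\sum_e\nu_e\le p^2\theta$.

Let $g=\lceil\log_2(1+p^4)\rceil$.
A {\it scheme} consists of three things:
successively finer partitions $\mathcal P_0,\dots,\mathcal P_{g+1}$ of the set of groups, from the trivial one to singletons;
a center in each part;
and, for each part at a level $l\ge1$, a simple path in the complete graph on the groups from its center to the center of its parent.
There are finitely many schemes.
Let $\operatorname{load}(e)$ be the sum of $\Delta^+(S)$ over the parts $S$ whose path uses $e$, where $\Delta^+$ of the whole set is zero.

Take lengths $\ell_e\ge0$ with $\sum_e\bar\nu_e\ell_e=1$, and let $d_\ell$ be the shortest-path distance.
Since $\ell_e\le p^2/\theta$, the metric $d=1+p^2\theta d_\ell$ on distinct groups takes values in $[1,2^g]$.
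Draw the partitions from (F4), choose any centers, and use shortest paths.
A center and the center of its parent both lie in the parent, so
$$
\E\sum_e\ell_e\operatorname{load}(e)
\le\frac{1}{p^2\theta}\,\E\sum_{l\ge1}2^{g-l+1}\sum_{S\in\mathcal P_l}\Delta^+(S)
\le\frac{CL}{p^2\theta}\sum_e\nu_e(1+p^2\theta\ell_e)\le CL.
$$
By the minimax theorem, some distribution on schemes satisfies $\E\operatorname{load}(e)\le CL\bar\nu_e$ for all $e$.
By Carath\'eodory's theorem, it may be supported on at most $p^2$ schemes.

The parts of a scheme, indexed by their levels, are the nodes of a tree, and we attach each variable to the leaf of its group.
Given $A$, label a part by $1$ when its center lies in $A$, and by $0$ otherwise.
If a part and its parent have different labels, its path crosses the split.
So the left side of \eqref{A.5} is at most the total load of the crossing pairs $e$.
The mean of this total is at most $CL\{\Delta^+(A)+\theta\}\le2CL\Delta^+(A)$.
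Hence \eqref{A.5} holds for some scheme in the support.

Lastly, move the root to the deepest part having $\pi$-measure greater than $1/2$.
Each edge of the tree separates the variables as before, so \eqref{A.5} is unchanged.
The height at most doubles.
Now $\pi(S_v)\le1/2$ for all non-root $v$, and \eqref{A.3} applies.
We delete the nodes with empty $S_v$.
\end{proof}

From now on, each split $A$ comes with the tree and the labelling $\phi$ given by Lemma \ref{a2}.
For a $q\times q$ matrix $X$, put
$$
\Lambda_A(X)=\frac12\sum_{i,j}|\one_A(i)-\one_A(j)|\,\sigma_{ij}\,\gamma_i^TX\gamma_j.
$$
If $X$ is symmetric, then $\Lambda_A(X)=\tr(B_AXB_{A^c})$.

\begin{lem}\label{a3}
With high probability, for all splits $A$,
$$
|\Lambda_A(G)|\le\frac{CL}{m^{1/2}}\sum_{v\in\partial\phi}\{b_v\Delta(S_v)\}^{1/2}.
$$
\end{lem}

\begin{proof}
Fix a tree and a depth $l\in\{0,\dots,h\}$.
Let $\Sigma^{(l)}$ retain the entry $\sigma_{ij}$ if the lowest common ancestor of the nodes of $i$ and $j$ has depth $l$, and let its other entries be zero.
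For $v$ of depth greater than $l$, put
$$
\Delta_{v,l}=\sum_{i\in S_v}\sum_j(\sigma^{(l)}_{ij})^2,\qquad \omega_{v,l}=(b_v\Delta_{v,l})^{1/2}.
$$
For the other nodes, set both to zero.
Then $\sum_l\Delta_{v,l}=\Delta(S_v)$.
For $y,y'\in\mathbb R^p$, define
$$
H(y,y')=\sum_{i,j}y_iy'_j\,\sigma^{(l)}_{ij}\,\gamma_i^TG\gamma_j,\qquad
F_l(y)=H(y,\one)+H(\one,y)-2H(y,y).
$$

If the node of $i$ equals or descends from a node $z$ of depth $l$, put $y^{(l)}_i=|\one_A(i)-\phi(z)|$.
Otherwise put $y^{(l)}_i=0$.
On the support of $\Sigma^{(l)}$ we have $|\one_A(i)-\one_A(j)|=y^{(l)}_i+y^{(l)}_j-2y^{(l)}_iy^{(l)}_j$. Therefore
\begin{equation}
\Lambda_A(G)=\frac12\sum_lF_l(y^{(l)}). \label{A.6}
\end{equation}
Also, $y_i^{(l)}=\{1-2\phi(z)\}\{\one_A(i)-\phi(z)\}$.
Telescoping along the path from $z$ to the node of $i$ shows that $y^{(l)}=\sum\pm\one_{S_v}$, summed over the $v\in\partial\phi$ of depth greater than $l$.

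Let $D_y=\operatorname{diag}(y)$ and $\Phi(y)=\Gamma^TD_y\Sigma^{(l)}$.
For $v$ of depth greater than $l$, we have $\|\Phi(\one_{S_v})\|_F\le\|B_{S_v}\|^{1/2}\Delta_{v,l}^{1/2}\le\omega_{v,l}$.
By (F1) and \eqref{A.4}, with high probability,
$$
\|\Gamma Z_2^T\|\le Cm^{1/2}\quad\mbox{and}\quad \|Z_2\Phi(\one_{S_v})\|_F\le Cm^{1/2}\omega_{v,l}\ \mbox{ for all such }v.
$$
Condition on such a $Z_2$.
Then $H$ is a centered Gaussian process, and $H(y,y')$ has standard deviation $\|\Gamma^TD_y\Sigma^{(l)}D_{y'}\Gamma Z_2^T\|_F/m$.
Define a Euclidean seminorm by
$$
|y|_*^2=\|\Phi(y)\|_F^2/m+\|Z_2\Phi(y)\|_F^2/m^2 .
$$
The standard deviation of $H(y,y')$ is at most $C|y|_*$ when $\max_j|y'_j|\le1$.
It is at most $|y'|_*$ when $\max_i|y_i|\le1$.
Since $H(y,y)-H(y',y')=H(y-y',y)+H(y',y-y')$, the standard deviation of $F_l(y)-F_l(y')$ is at most $C|y-y'|_*$ for $y,y'\in\{0,1\}^p$.
Moreover, $F_l(0)=0$ and $|\one_{S_v}|_*\le C\omega_{v,l}/m^{1/2}$.

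Let $\mathcal Y_t$ consist of the vectors in $\{0,1\}^p$ of the form $\sum c_v\one_{S_v}$, summed over $v$ of depth greater than $l$, with $\sum|c_v|\omega_{v,l}\le t$.
The linear Gaussian process with standard deviation $|y|_*$ has expected maximum at most $Ct(L/m)^{1/2}$ on $\mathcal Y_t$, because there are at most $CpL$ nodes.
By the Sudakov--Fernique inequality, the same bound holds for $F_l$ and for $-F_l$.
Their standard deviations on $\mathcal Y_t$ are at most $Ct/m^{1/2}$.
Gaussian concentration thus gives, with high probability,
$$
\max_{y\in\mathcal Y_t}|F_l(y)|\le Ct(L/m)^{1/2}.
$$

Apply this for all trees, all $l$, and all $t=k\omega_{v,l}$ with integers $0\le k\le CpL$.
These are at most $p^C$ bounds.
Every sum $\sum_{v\in\partial\phi}\omega_{v,l}$ lies between $t/2$ and $t$ for one of these values of $t$.
Hence $|F_l(y^{(l)})|\le C(L/m)^{1/2}\sum_{v\in\partial\phi}\omega_{v,l}$.
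The result follows from \eqref{A.6}, since $\sum_l\omega_{v,l}\le\{hb_v\Delta(S_v)\}^{1/2}$.
\end{proof}

We turn to the last term of \eqref{A.2}. Put $Y(M,N)=\tr(MGNG')$.

\begin{lem}\label{a4}
For fixed $q\times q$ matrices $M,N$ and $t\ge1$, with probability at least $1-6e^{-t}$,
\begin{equation}
|Y(M,N)|\le\frac{C}{m^2}\big(t^{1/2}\|M\|_F+t\|M\|\big)\big[(m+t^{1/2})\|N\|_F+\{t+(mt)^{1/2}\}\|N\|\big]. \label{A.7}
\end{equation}
In particular, with high probability,
\begin{equation}
|Y(M,N)|\le C(L/m)\|M\|_F\|N\|_F. \label{A.8}
\end{equation}
\end{lem}

\begin{proof}
Let $X=Z_2NZ_3^T$, so that $Y(M,N)=m^{-2}\tr(MZ_1^TXZ_4)$.
Given $Z_1$ and $X$, this is a centered normal variable with standard deviation $m^{-2}\|MZ_1^TX\|_F$.
Its absolute value exceeds $(2t)^{1/2}$ times this with probability at most $2e^{-t}$.
By (F1), each of the following fails with probability at most $e^{-t}$:
\begin{align*}
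\|MZ_1^TX\|_F&\le\{\|M\|_F+(2t)^{1/2}\|M\|\}\|X\|_F,\\
\|X\|_F&\le m^{1/2}\|NZ_3^T\|_F+(2t)^{1/2}\|NZ_3^T\|,\\
\|NZ_3^T\|_F&\le m^{1/2}\|N\|_F+(2t)^{1/2}\|N\|,\\
\|NZ_3^T\|&\le\|N\|_F+\{m^{1/2}+(2t)^{1/2}\}\|N\|.
\end{align*}
Together these give \eqref{A.7}. For \eqref{A.8}, take $t=CL$ and use $L\le Cm$.
\end{proof}

\begin{lem}\label{a5}
With high probability, for all splits $A$,
$$
|Y(B_A,B_{A^c})|\le\frac{CL^{7/2}}{m}\sum_{v\in\partial\phi}b_v.
$$
\end{lem}

\begin{proof}
{\it Step 1: reduction.}
Put $\Theta_v=B_{S_v}/b_v$. These matrices are positive semidefinite, with $\|\Theta_v\|_F=1$.
Each variable lies in at most $h$ of the sets $S_v$ of a tree, so
\begin{equation}
\sum_vb_v\Theta_v\preceq hB. \label{A.9}
\end{equation}
Let $M=B_A$ if the root has label $0$, and $M=B_{A^c}$ otherwise. Then
$$
M=\sum_{v\in\partial\phi}c_vb_v\Theta_v\quad\mbox{with }c_v=\pm1,\qquad 0\preceq M\preceq B.
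$$
Put $D_0=\sum_{v\in\partial\phi}b_v$.
By Lemma \ref{a2}, $D_0\le CL/\rho\le Cm/L^4$ and $D_0\le CpL$.

The quantity $Y(B_A,B_{A^c})$ equals $Y(M,B)-Y(M,M)$ or $Y(B,M)-Y(M,M)$.
Apply \eqref{A.8} to all pairs formed from $B$ and the $\Theta_v$. This gives
$$
|Y(M,B)|+|Y(B,M)|\le CLD_0/m,\qquad |Y(M,M)|\le CLD_0^2/m.
$$
The lemma follows when $D_0\le1$.
Otherwise, take $D=2^J$ with $D/2<D_0\le D$, so that $J\le CL$.
It remains to show that $|Y(M,M)|\le CL^{7/2}D/m$.

{\it Step 2: eigenvalue bands.}
For $0\le j\le J$, let $\Pi_j$ be the spectral projector of $B$ for the interval $[0,2^{-j}]$. Thus $\Pi_0=I$.
Set $\Pi_{J+1}=0$ and $P_j=\Pi_j-\Pi_{j+1}$.
Telescope $Y(\Pi_jM\Pi_j,\Pi_jM\Pi_j)$ in $j$, changing one projector at a time.
This writes $Y(M,M)$ as a sum of $4(J+1)$ terms
$$
Y(Q_1MQ_2,\,Q_3MQ_4),\qquad Q_1,\dots,Q_4\in\{\Pi_j,\Pi_{j+1},P_j\},
$$
each having $P_j$ among its four projectors.
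Exchanging $G$ and $G'$ exchanges the arguments of $Y$, so it suffices to treat a term with $Q_3=P_j$ or $Q_4=P_j$.
Fix such a term, and write
$$
\beta=2^{-j}\in[1/D,1],\qquad \dot X=Q_1XQ_2,\qquad \ddot X=Q_3XQ_4.
$$
We shall show that $|Y(\dot M,\ddot M)|\le CL^{5/2}D/m$.

We claim that
\begin{equation}
\sum_{v\in\partial\phi}b_v\|\ddot\Theta_v\|_F^2\le CL/\beta. \label{A.10}
\end{equation}
If $j=J$, the left side is at most $D=1/\beta$.
If $j<J$, then $\|\ddot\Theta_v\|_F^2\le\tr(P_j\Theta_v^2)\le\tr(P_j\Theta_v)$, and by \eqref{A.9} the left side is at most $h\tr(P_jB)$.
The eigenvalues in this band exceed $\beta/2$ and their squares sum to at most one.
So $\tr(P_jB)\le2/\beta$, which proves \eqref{A.10}.

{\it Step 3: two events that do not depend on $A$.}
By \eqref{A.8}, with high probability,
\begin{equation}
|Y(\dot\Theta_u,\ddot\Theta_v)|\le C(L/m)\|\ddot\Theta_v\|_F\quad\mbox{for all non-root nodes }u,v. \label{A.11}
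\end{equation}

Let $k=D/\beta$, which is an integer.
Let $C_1$ be a constant to be fixed in Step 4.
Let $\mathcal M$ be the set of pairs $(M_1,M_2)$, each an average of $k$ matrices from $\{0\}\cup\{\pm D\Theta_v\}_v$, such that
\begin{equation}
\|\dot M_1\|_F\le C_1(D\beta)^{1/2},\quad \|\ddot M_2\|_F\le C_1L^{1/2},\quad \max(\|\dot M_1\|,\|\ddot M_2\|)\le C_1\beta L. \label{A.12}
\end{equation}
This set is nonrandom and has at most $e^{CkL}$ elements.
Apply \eqref{A.7} to each $(\dot M_1,\ddot M_2)$, with $t$ a large multiple of $kL=DL/\beta\le D^2L$.
The factor involving $\dot M_1$ is at most $CDL^2$.
The factor involving $\ddot M_2$ is at most
$$
C\{mL^{1/2}+DL^2+(mD)^{1/2}L^{3/2}\}\le CmL^{1/2},
$$
because $D\le Cm/L^4$. Thus, with high probability,
\begin{equation}
\max_{(M_1,M_2)\in\mathcal M}|Y(\dot M_1,\ddot M_2)|\le CL^{5/2}D/m. \label{A.13}
\end{equation}
The tree, the number $D$ and the term in Step 2 can be chosen in at most $p^C$ ways.
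We fix $G$ and $G'$ such that \eqref{A.11} and \eqref{A.13} hold for all these choices.

{\it Step 4: sampling.}
Let $X$ equal $c_vD\Theta_v$ with probability $b_v/D$ for $v\in\partial\phi$, and let $X=0$ with the remaining probability.
Write $\E_*$ for expectation over this auxiliary sampling, so that $\E_*X=M$.
Let $M_1$ and $M_2$ be independent means of $k$ copies of $X$.
Using \eqref{A.10}, we have
\begin{equation}
\E_*\|\dot M_1-\dot M\|_F^2\le D^2/k=D\beta,\qquad
\E_*\|\ddot M_2-\ddot M\|_F^2\le\E_*\|\ddot X\|_F^2/k\le CL. \label{A.14}
\end{equation}
Next, $\|\Pi_jX\Pi_j\|\le D$, and \eqref{A.9} gives
$$
\E_*(\Pi_jX\Pi_j)^2\preceq D\sum_vb_v\Pi_j\Theta_v\Pi_j\preceq Dh\beta I.
$$
All these matrices are supported on the range of $B$, whose dimension is at most $p$.
By (F3),
\begin{equation}
\E_*\|\Pi_j(M_r-M)\Pi_j\|\le C\beta L,\quad r=1,2. \label{A.15}
\end{equation}
Note that $\|M\|_F\le1\le D\beta$, $\|\Pi_jM\Pi_j\|\le\beta$, and each $Q_r$ has range within that of $\Pi_j$.
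By \eqref{A.14}, \eqref{A.15} and Markov's inequality, we can fix $C_1$ so that $(M_1,M_2)\in\mathcal M$ with sampling probability at least $3/4$.

It remains to compare the values of $Y$.
By \eqref{A.11}, Schwarz's inequality and \eqref{A.10},
$$
|Y(\dot X,\ddot M)|\le\frac{CDL}{m}\sum_{v\in\partial\phi}b_v\|\ddot\Theta_v\|_F\le\frac{CDL}{m}(kL)^{1/2}.
$$
Hence $\E_*Y(\dot M_1-\dot M,\ddot M)^2\le CD^2L^3/m^2$.
For every value of $M_1$, \eqref{A.11} also gives $|Y(\dot M_1,\ddot X)|\le C(DL/m)\|\ddot X\|_F$.
Since $\E_*\|\ddot X\|_F^2\le CkL$, we get $\E_*Y(\dot M_1,\ddot M_2-\ddot M)^2\le CD^2L^3/m^2$.
So, with sampling probability at least $3/4$,
$$
|Y(\dot M_1,\ddot M_2)-Y(\dot M,\ddot M)|\le CL^{3/2}D/m.
$$
Some pair in $\mathcal M$ therefore satisfies this inequality, and \eqref{A.13} yields $|Y(\dot M,\ddot M)|\le CL^{5/2}D/m$.
Summing the $4(J+1)\le CL$ terms completes the proof.
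\end{proof}

\begin{proof}[Proofs of Theorems \ref{t1} and \ref{t2}]
Put
$$
X_1=\max_A\frac{|\Lambda_A(G)|}{\Delta^+(A)},\qquad X_2=\max_A\frac{|Y(B_A,B_{A^c})|}{\Delta^+(A)}.
$$
Apply Lemma \ref{a1} once to each linear term of \eqref{A.2}, and twice, conditionally, to the last term.
This bounds the expectation in Theorem \ref{t2} by $C(\E X_1+\E X_2)$.
By Lemma \ref{a2},
$$
\sum_{v\in\partial\phi}\{b_v\Delta(S_v)\}^{1/2}\le\frac{CL\Delta^+(A)}{\rho^{1/2}},\qquad
\sum_{v\in\partial\phi}b_v\le\frac{CL\Delta^+(A)}{\rho}.
$$
Lemmas \ref{a3} and \ref{a5} now show that, with probability greater than $1-c_0$,
$$
X_1\le CL^2/(m\rho)^{1/2},\qquad X_2\le CL^{9/2}/(m\rho).
$$
By (F2), the same bounds hold for $\E X_1$ and $\E X_2$, up to a factor of two.
Since $m\rho\ge L^5/7$, the second bound is at most a constant times the first.
This proves Theorem \ref{t2}.
Theorem \ref{t1} is the case $u_{ij}=0$ and $\rho=\rho_*$. Its bound is at most $CL^{-1/2}$ under (A-ii).
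\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $\tau=3/\rho_*$ and $\varepsilon=L^2(\tau/m)^{1/2}\le C$.
By \eqref{A.3} with $u_{ij}=0$, we have $\sigma_{ii}\le2\pi(\{i\})/\rho_*$ for all but at most one $i$.
Since $\sigma_{ii}\le s_A$ for $i\in A$ and $\pi(A)\le s_A$,
\begin{equation}
\tr(\Sigma_A)\le s_A+2\pi(A)/\rho_*\le\tau s_A. \label{A.16}
\end{equation}
Let $M_A=B_A/s_A$. Then $\widetilde T(A,A)/s_A^2=\|\Xi_1M_A\Xi_2^T\|_F^2/m^2$.

Let $F$ be a fixed matrix with $q$ columns, and let $R\ge\max_A\|FM_AF^T\|$.
We first bound $\chi$ in (F5) for $\mathcal N=\{FM_A\}_A$.
Note that $\|FM_A\|\le R^{1/2}$, and that the singletons give $\|F\gamma_i\|^2\le R\sigma_{ii}$.
Let $X=\tau F\gamma_i\gamma_i^T/\sigma_{ii}$ with probability $\sigma_{ii}/(\tau s_A)$ for $i\in A$, and $X=0$ otherwise.
This is possible by \eqref{A.16}. We have
$$
\E X=FM_A,\quad \|X\|\le\tau R^{1/2},\quad \E XX^T=\tau FM_AF^T,\quad \E X^TX\preceq\tau RM_A.
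$$
By (F3), for $0<t\le1$, the matrix $FM_A$ is within $tR^{1/2}$ in operator norm of a mean of $k=\lceil C\tau L/t^2\rceil$ values of $X$.
Over all $A$, there are at most $(p+1)^k$ such means.
So the metric entropy of $\mathcal N$ at radius $tR^{1/2}$ is at most $\min(p,C\tau L^2/t^2)$.
Dudley's integral gives $\chi\le C(R\tau)^{1/2}L^2$.

Take $F=I$ and $R=1$.
By (F5), $\zeta=\max_A|\,\|\Xi_1M_A\|_F^2/m-1|$ satisfies $\E\zeta\le C\varepsilon$.
Next, condition on $\Xi_1$, and take $F=\Xi_1/m^{1/2}$ and $R=\max_A\|FM_AF^T\|$.
Now $d_F^2\le1+\zeta$, so
\begin{equation}
\E\max_A|\widetilde T(A,A)/s_A^2-1|\le\E\zeta+C\varepsilon\,\E\{R(1+\zeta)\}^{1/2}+C\varepsilon^2\,\E R. \label{A.17}
\end{equation}

We have $R=\sup_y\|\Xi_1y\|^2/m$, where $y$ ranges over the vectors $\Gamma^Tz/s_A^{1/2}$ with $A$ a split and $z$ a unit vector supported on $A$.
These vectors have norm at most one.
Let $g$ be a standard normal vector in $\mathbb R^q$. By \eqref{A.16},
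$$
\E\sup_yg^Ty\le\tau^{1/2}\,\E\max_i|\gamma_i^Tg|/\sigma_{ii}^{1/2}\le C(\tau L)^{1/2}.
$$
By the majorizing measure theorem \cite{LT}, the set of rows $y^T$ has $\chi\le C(\tau L)^{1/2}\le Cm^{1/2}$.
So (F5) gives $\E R\le C$.
By Schwarz's inequality, the right side of \eqref{A.17} is at most $C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $\bar\eta$ be the larger of the maxima in Theorems \ref{t1} and \ref{t3}.
If $\bar\eta<1$, then for all $A$,
\begin{equation}
\frac{1-\bar\eta}{1+\bar\eta}\le\frac{\hr(A)}{\rho(A)}\le\frac{1+\bar\eta}{1-\bar\eta}. \label{A.18}
\end{equation}
So the relative error is at most $t$ when $\bar\eta\le t/4$. Markov's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Take $w_a\sim N(0,I)$, and let $A$ attain $\rho_*$.
Put $\Omega_a=w_aw_a^T-I$ and $g_{ab}=\tr(B_A\Omega_aB_{A^c}\Omega_b)=g_{ba}$.
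The variables $g_{ab}$, $a<b$, are centered and uncorrelated.
The Gaussian fourth-moment formula gives
$$
\E g_{12}^2=s_A^2s_{A^c}^2+\Delta(A)^2+2\|B_AB_{A^c}\|_F^2\ge s_A^2s_{A^c}^2.
$$
The statistic $\hT(A)$ is the average over orderings of $\psi=\tr(B_A\xi_1\xi_1^TB_{A^c}\xi_2\xi_2^T)$.
For $a\in\{1,2\}$ and $b\in\{3,4\}$, we have $\E(\psi\mid w_a,w_b)=\tr\{B_A(I+\Omega_a/2)B_{A^c}(I+\Omega_b/2)\}$.
Hence $\E(\psi g_{ab})=\E g_{12}^2/4$ for these four pairs.
For all other pairs $\E(\psi g_{ab})=0$, because $g_{ab}$ is even in each argument and has conditional mean zero given either one.
So $\hT(A)$ has covariance $\E g_{12}^2$ with $\sum_{a<b}g_{ab}$.
Schwarz's inequality yields
$$
\Var\{\hT(A)\}\ge\frac{2\,\E g_{12}^2}{n(n-1)}\ge\frac{2\Delta(A)^2}{(n\rho_*)^2}.
$$
Now apply (F2) to $|\hT(A)-\Delta(A)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $N=\lfloor p/2\rfloor\ge2$, $r=4\rho^{1/2}\le1/2$ and $\delta=\min[1,\{\log N/(4nr^2)\}^{1/2}]$.
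Let $z,e_1,\dots,e_N$ be independent $N(0,1)$ variables.
Take the $i$-th variable to be $r_iz+e_i$ for $i\le N$, and take all the other variables equal to $z$.
Under $P_0$, all $r_i$ equal $r$.
Under $P_i$, the single coefficient $r_i$ is changed to $r(1+\delta)\le1$.

In each model, all variances are at most $2$, and every variable has covariance at least $r$ with $z$.
One side of any split, say $A^c$, contains at least $p/4$ copies of $z$.
Then $\Delta(A)\ge|A|pr^2/4$ and $s_As_{A^c}\le4|A|p$.
Hence $\rho_*\ge r^2/16=\rho$.

The likelihood ratios $\mathcal L_i=dP_i/dP_0$ of the sample are conditionally independent with mean one, given the $n$ values of $z$.
So $\E_0(\mathcal L_i\mathcal L_j)=1$ for $i\ne j$. Also,
$$
\E_0\mathcal L_i^2=(1-2\delta^2r^2)^{-n/2}\le\exp(2n\delta^2r^2)\le N^{1/2}.
$$
The mixture $N^{-1}\sum_{i\ge1}P_i$ thus has chi-squared divergence at most $N^{-1/2}$ from $P_0$.
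Their total variation distance is at most $1/2$.

Let $\Delta_0$ be the common value of $\Delta(\{i\})$, $i\le N$, under $P_0$.
Under $P_i$ we have $\Delta(\{i\})=(1+\delta)^2\Delta_0$.
Consider rejecting $P_0$ when $\max_{i\le N}\widetilde\Delta(\{i\})>(1+\delta)\Delta_0$.
Since $(1+\delta)(1-\delta/2)\ge1$, this rule is correct whenever all relative errors are below $\delta/2$.
Its error probabilities under $P_0$ and under the mixture sum to at least $1/2$.
So in one of the $N+1$ models, the largest relative error is at least $\delta/2$ with probability at least $1/4$.
The risk in that model is at least $\delta/8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Under (A-i), $\E\{\tr(MV_r)\}^2\le C\|M\|_F^2/m$ for every fixed $M$.
Applying this entry by entry gives $\E\|B_AV_1B_{A'}\|_F^2\le Cs_A^2s_{A'}^2/m$.
Also, $\|B_AB_{A'}\|_F^2\le s_As_{A'}\tr(B_AB_{A'})$.
From \eqref{A.2} we obtain
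$$
\Var\Big\{\frac{\hT(A)}{s_As_{A^c}}\Big\}\le C\Big\{\frac{\rho(A)}{n}+\frac1{n^2}\Big\},\qquad
\Var\Big\{\frac{W(A)}{s_A^2}\Big\}\le\frac Cn .
$$
These are the same orders as in \cite{YA15}.
Both claims follow from Chebyshev's inequality, $\rho(A)\le1$ and the inequality of arithmetic and geometric means.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{t5} and Proposition \ref{p3}]
Let $A_*$ attain $\rho_*$. Then $\hr_*\le\hr(A_*)$.
So Lemma \ref{l1} gives both the size of the test and the upper bound in Proposition \ref{p3}.

Under (A-ii), \eqref{A.18} and $\hr_*\ge0$ give $\hr_*\ge(1-2\bar\eta)\rho_*$, where $\E\bar\eta\le CL^2/(n\rho_*)^{1/2}\le CL^{-1/2}$.
This proves the lower bound in Proposition \ref{p3} under (A-ii).
It also gives $P(n\hr_*\ge L^5/2)\to1$ as $p\to\infty$, which proves the claim on power.
If (A-ii) fails, the lower bound follows from $\hr_*\ge0\ge\rho_*-L^5/n$.
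\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $K'=2+K_{\alpha/2}$ and $K>K'$.
By Lemma \ref{l1} applied to $A_*$, we have $n\hr_*\le K'\max(n\rho_*,1)$ with probability at least $1-\alpha/2$.
If (A-ii) fails, then $n\hr_*<KL^5$ on this event, and there is nothing to prove.
If (A-ii) holds, then $\hr_*\le K'\rho_*$ on this event.
By Theorem \ref{t1} and Markov's inequality, the largest relative error is at most $2CL^2/\{\alpha(n\rho_*)^{1/2}\}$ with probability at least $1-\alpha/2$.
It suffices to take, in addition, $K\ge2C(K')^{1/2}/\alpha$.
\end{proof}

\end{document}
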